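# Coupling Piecewise Deterministic Markov Process samplers with limited look-ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise deterministic Markov process (PDMP) samplers can be debiased by making two copies meet exactly. The couplings that Corenflos, Sutton and Chopin (2023) use for this purpose anticipate the events in a time window of length $\Delta$. We ask how fast any such coupling can meet when the window is short. Without look-ahead, meeting is impossible. For the bouncy particle sampler, it takes a time of order at least $1/\Delta$, and this order is attained when refreshments are frequent enough. For the Zig-Zag and coordinate samplers with a generic target on the $d$-dimensional torus, the optimal meeting time is of order $\Delta^{-2d/3}$. Up to logarithms, the same holds for the Zig-Zag sampler on almost every Gaussian target, whereas the standard Gaussian gives $\Delta^{-2/3}$.

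## 1 Introduction

Markov chain Monte Carlo averages are biased at any finite time. Glynn and Rhee (2014) and Jacob et al. (2020) remove the bias by running two copies of the chain until they coincide. Each estimator then costs at least one meeting time, so the choice of coupling matters.

Corenflos et al. (2023) bring this method to PDMP samplers. Their parameter $\Delta$ has two roles. It is the lag between the copies, and it is the length of the windows inside which future events are drawn jointly. They prove that the meeting time of the bouncy particle sampler has geometric tails when $\Delta$ is large enough. Their experiments favour long windows for the boomerang and coordinate samplers. They leave the Zig-Zag sampler aside, remarking that matching one coordinate tends to undo the others.

The aim of this article is to find out which of these difficulties belong to the samplers themselves. We therefore study the best meeting time over *all* couplings with window $\Delta$, as $\Delta\to0$. We first review earlier work on look-ahead and recall the samplers.

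### 1.1 Look-ahead in couplings

Exact couplings of velocity jump processes typically anticipate. Fontbona et al. (2012, 2016) join two one-dimensional paths by rearranging their jump clocks. Durmus et al. (2020) choose refreshed velocities knowing the next refreshment time, and note that their coupling is not Markovian. These works give upper bounds for particular constructions.

Lower bounds over classes of couplings are known for kinetic diffusions. The Kolmogorov diffusion can be coupled without anticipation (Ben Arous et al., 1995). Banerjee and Kendall (2016) show that this can be inefficient and introduce finite-look-ahead couplings. Closest to our question, Bou-Rabee et al. (2026) consider the $h$-skeleton of a linear kinetic Langevin diffusion. They show that its Markovian couplings either miss the total variation decay rate or lose a factor $1/h$. We know of no corresponding bounds for PDMP samplers.

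### 1.2 The samplers

Let $\pi\propto e^{-U}$ on $\mathbb R^d$ or on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $U$ of class $C^2$, and fix a refreshment rate $\lambda>0$. The state is $Z=(X,V)$, with $\dot X=V$, and only $V$ jumps.

The bouncy particle sampler (BPS; Bouchard-Côté et al., 2018) moves in straight lines. At rate $\langle v,\nabla U(x)\rangle_+$ it reflects $v$ in the hyperplane $\nabla U(x)^\perp$, and at rate $\lambda$ it redraws $v$ from $\mathcal N(0,I)$. The boomerang sampler (BS; Bierkens et al., 2020) replaces the lines by the harmonic flow of a Gaussian reference measure.

The other samplers move in straight lines, have a finite velocity set $\mathcal V$, and jump from $v$ to $w\ne v$ at rate $q(x;v,w)$. The Zig-Zag sampler (ZZS; Bierkens et al., 2019a) has $\mathcal V=\{\pm1\}^d$ and flips $v_i$ at rate $\lambda+(v_i\partial_iU(x))_+$. The coordinate sampler (CS; Wu and Robert, 2020) has $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$ and
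$$q(x;v,w)=\frac{r(x,v)\,r(x,-w)}{\sum_{u\in\mathcal V}r(x,u)},\qquad r(x,v)=\lambda+\langle v,\nabla U(x)\rangle_+ .$$
The on-and-off version (I/O-CS) of Corenflos et al. (2023) adds $0$ to $\mathcal V$.

### 1.3 Organisation and contributions

1. In Section 2, we define window couplings and show that none of these samplers can be made to meet without look-ahead.
2. In Section 3, we prove a lower bound of order $1/\Delta$ for the BPS. For large enough $\lambda$, we match its rate constant within a factor $1.4$. For the BS with an exact reference measure, we find the exact limit law.
3. In Section 4, we prove our main result, the order $\Delta^{-2d/3}$ for the ZZS, CS and I/O-CS. The upper bound is an explicit coupling. The lower bound shows that, for generic targets, the coordinates cannot be matched one at a time.

Throughout, $c$ and $C$ are positive constants that may depend on the sampler, $U$ and $d$, but not on $\Delta$ or the coupling. For two copies $Z,Z'$, we write $Y=X-X'$ and $W=V-V'$.

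## 2 Couplings with limited look-ahead

**Definition 2.1** (Window coupling). Let $Z,Z'$ be copies of a sampler, adapted to a filtration $(\mathcal F_t)$. They form a *$\Delta$-window coupling* if, for every $t\in\Delta\mathbb N$ and conditionally on $\mathcal F_t$, the future of each copy is distributed as the sampler started from that copy's current state. The coupling is *co-adapted* if this holds for every $t\ge0$.

The meeting time of a window coupling is $\kappa=\inf\{t\in\Delta\mathbb N:Z_t=Z'_t\}$. We set
$$p_\Delta(t)=\sup\mathbb P(\kappa\le t),\qquad t_\Delta=\inf\{t:p_\Delta(t)\ge1/2\},$$
where the supremum is over $\Delta$-window couplings started from two independent stationary states.

**Remark 2.1.** The dependence inside a window is arbitrary, and the whole past may be used. The class contains every coupled kernel, in the sense of Jacob et al. (2020), for the chain $(Z_{k\Delta})$. After shifting one copy by the lag, it contains the BPS and BS couplings of Corenflos et al. (2023). A window coupling restarted at a grid-valued stopping time is again a window coupling.

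The following elementary fact may be folklore.

**Theorem 2.1.** *For each sampler of Section 1.2, a co-adapted coupling started from distinct states satisfies $Z_t\ne Z'_t$ for all $t$, almost surely.*

*Proof.* Suppose the copies meet. By right-continuity there is a first meeting time $T>0$. The flow is injective, so $Z_{T-}\ne Z'_{T-}$. Hence one copy jumps at $T$, and $T$ belongs to the predictable set
$$\mathcal T=\{t>0:Y_t=0,\ W_{t-}\ne0\}.$$
The left derivative of $Y$ is non-zero on $\mathcal T$. Each point of $\mathcal T$ is therefore isolated from the left, and $\mathcal T$ is countable. By co-adaptedness, the jumps of each copy keep their absolutely continuous compensator in $(\mathcal F_t)$. The expected number of jumps in $\mathcal T$ is thus zero. ∎

## 3 Samplers with Gaussian refreshments: the BPS and the BS

In this section $d\ge2$, and the position space of the BPS is $\mathbb R^d$ or $\mathbb T^d$.

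**Assumption 3.1** (Curved level sets). $U$ is $C^3$ and $\|\nabla^2U\|\le L$. For almost every $x$ with $\nabla U(x)\neq0$, the quadratic form $\nabla^2U(x)$ is not identically zero on $\nabla U(x)^\perp$.

Strongly convex $C^3$ potentials with bounded Hessian qualify. Let $\beta=\pi(|\nabla U|)/\sqrt{2\pi}$ be the stationary bounce rate. Integration by parts gives $\pi(|\nabla U|^2)\le Ld$, so $\beta\le\sqrt{Ld/(2\pi)}$.

**Theorem 3.1.** *Under Assumption 3.1, the BPS satisfies, for all $\Delta,t>0$,*
$$p_\Delta(t/\Delta)\le\Big(\tfrac12\lambda^2+2\lambda\beta+(d+1)L\beta\Delta\Big)\,t. \tag{1}$$
*If moreover $\lambda\ge4\sqrt{Ld}$, then*
$$\liminf_{\Delta\to0}p_\Delta(t/\Delta)\ge1-e^{-\lambda^2t/2}, \tag{2}$$
*and so $t_\Delta\asymp1/\Delta$.*

In the second case $\frac12\lambda^2+2\lambda\beta\le1.4\cdot\frac12\lambda^2$, so the two rate constants nearly agree.

### 3.1 One event per window is not enough

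The *free line* of a state $(x,v)$ is the parametrised path $t\mapsto x+tv$. Two such paths *meet* if they agree at some time.

**Lemma 3.1.** *For almost every $z=(x,v)$, the following holds for all $z'=(x',v')\ne z$ with $|v'|=|v|$. The set of times $s$ such that the line leaving a bounce at $x+sv$ meets the free line of $z'$ is null.*

*Proof.* Put $g(s)=\nabla U(x+sv)$, $a=\langle v,g\rangle$ and $h=g/a$. Then
$$a^3\ddot h=a^2\ddot g-2a\dot a\dot g-a\ddot ag+2\dot a^2g.$$
At $s=0$, the right side is a polynomial in $v$. On $\nabla U(x)^\perp$ it equals $2\langle v,\nabla^2U(x)v\rangle^2\nabla U(x)$. By Assumption 3.1, the states with $a(0)\ne0$ and $\ddot h(0)=0$ therefore form a null set. By Fubini's theorem, for almost every $z$ we have $\ddot h(s)\ne0$ for almost every $s$ with $a(s)\neq0$. For such $z$, the function $h$ agrees with any affine function only on a null set.

Let $y=x-x'$ (one of countably many lifts on the torus) and $u=v-v'$. Let $v-p$ be the velocity after a bounce at time $s$. Since all speeds agree, $|u|^2=2\langle v,u\rangle$ and $|p|^2=2\langle v,p\rangle$. The two lines meet at time $t$ when
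$$y+tu=(t-s)p.$$
The case $t=s$ occurs for at most one $s$. Otherwise $D=\langle v,y+tu\rangle$ is non-zero and $|y+tu|^2=2(t-s)D$. As $p$ is parallel to $g(s)$, we get
$$h(s)=\frac{y+tu}{D},\qquad s=\frac{2t\langle y,v'\rangle-|y|^2}{2D}.$$
If $u=0$, then $h$ is constant on the set in question. If $u\ne0$, both right sides are affine functions of $1/D$. Then either $s$ takes one value or $h$ is affine on the set. In every case the set is null. ∎

*Proof of (1).* Consider a window starting from $z\ne z'$. By stationarity, $z$ almost surely satisfies Lemma 3.1. Call the window *busy* if $Z$ refreshes at least twice, or if either copy has a bounce and at least one other event. We claim that, almost surely, the copies do not meet at the end of a window that is not busy. In such a window $Z$ has at most one event, and there are four cases.

* $Z'$ has two or more refreshments and no bounce. On this event its final state has a density. The final state of $Z$ lies in a set of dimension at most $d+1<2d$ determined by $z$.
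* Each copy has at most one event, and one of them, say $Z$, refreshes at time $s$ to velocity $w$. Meeting requires its outgoing line to meet the free line of $z'$ at some time $t$. If $t=s$, this confines $s$ to a countable set. If $t\ne s$, it confines $w$ to countably many curves.
* Each copy has at most one event, neither refreshes, and one bounces. Meeting requires equal speeds, so Lemma 3.1 applies, with the roles exchanged if necessary.
* No event occurs, and the states remain distinct.

This proves the claim, and it remains to bound the probability of a busy window.

Two refreshments of $Z$ have probability at most $\lambda^2\Delta^2/2$. Conditionally on its refreshment times, each copy is still stationary. It therefore has both a refreshment and a bounce with probability at most $\lambda\beta\Delta^2$. At time $s$ after a bounce, with no event in between, the bounce rate is at most $L|V|^2s$. Two consecutive bounces thus have probability at most
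$$\tfrac12L\Delta^3\,\mathbb E\big[\langle V,\nabla U(X)\rangle_+|V|^2\big]=\tfrac12(d+1)L\beta\Delta^3 .$$
We count the last two bounds once for each copy and sum over at most $t/\Delta^2$ windows. ∎

### 3.2 A coupling that attains the order

Give both copies the same refreshment clock, and let $\gamma=\lambda/2$. The construction uses a set $A$ and a radius $r_0$, chosen in Appendix A.

1. Run the copies independently, apart from the clock, until a refreshment time at which $X\in A$ and $|Y|\le r_0$.
2. From then on, couple refreshed velocities so as to maximise the probability that $V'=V+\gamma Y$. Let the copies bounce together at the smaller of their two rates. A solitary bounce or an unsuccessful refreshment is a *failure*, after which the copies share only the clock.
3. Change the rule in the first window after time $\Delta^{-1/2}$ that contains at least two refreshments, the first two being at $s_1<s_2$. Couple the velocities at $s_1$ so as to maximise the probability that the free lines agree at $s_2$. Use common velocities from $s_2$ on, and draw the bounces in this window independently.

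Given the clock, each rule preserves the law of each copy, so this is a window coupling. The velocity shift in step 2 comes from Bou-Rabee et al. (2020), and step 3 is the coupling of Durmus et al. (2020). Appendix A shows that the construction proves (2).

### 3.3 The boomerang sampler

When the reference measure equals the target, the BS never bounces. This is the case in the Gaussian experiments of Corenflos et al. (2023), and here the optimum can be identified exactly.

**Proposition 3.1.** *For this sampler, with $d\ge2$ and any $\lambda>0$, we have $p_\Delta(t/\Delta)\to1-e^{-\lambda^2t/2}$ as $\Delta\to0$.*

*Proof.* We may take the reference to be standard, and $\Delta<1$. The first, second and fourth cases above hold with free paths $x\cos t+v\sin t$. Meeting therefore requires a window with two refreshments of $Z$, which gives $\mathbb P(\kappa>k\Delta)\ge(1-\lambda^2\Delta^2/2)^k$ for small $\Delta$.

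Conversely, use a common clock and common refreshed velocities. Between refreshments a time $\tau$ apart, $Y$ is multiplied by $\cos\tau$. Hence $|Y|+|W|$ decays exponentially, almost surely. Apply step 3 and conclude as in the last paragraph of Appendix A, with $\sin(s_2-s_1)$ in place of $s_2-s_1$. ∎

## 4 Samplers with finitely many velocities: the ZZS and the CS

For a product target, the coordinates of the ZZS are independent and can be coupled separately. The next assumption rules out such shortcuts.

**Assumption 4.1** (No frozen direction). There is no $\xi\in\mathbb Z^d\setminus\{0\}$ for which some co-adapted coupling, started from distinct states, satisfies $\langle\xi,W_t\rangle=0$ for all $t$ almost surely.

**Proposition 4.1.** *Assumption 4.1 holds in the following cases.*

*(a) For the ZZS, CS and I/O-CS, when $U$ lies in a residual (hence dense) subset of $C^2(\mathbb T^d)$.*

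*(b) For the ZZS on $\mathbb R^d$ with $U(x)=x^\top Qx/2$, when $Q$ is positive definite and its entries $(Q_{ij})_{i\le j}$ are linearly independent over $\mathbb Q$.*

The proof is in Appendix D.

**Theorem 4.1.** *Consider the ZZS, CS or I/O-CS on $\mathbb T^d$, with $d\geq1$ and $\Delta$ small enough.*

*(a) From any initial states, some $\Delta$-window coupling has $\mathbb P(\kappa>t)\le2\exp(-c\Delta^{2d/3}t)$ for all $t$.*

*(b) Under Assumption 4.1, $p_\Delta(t)\le C(1+t)\Delta^{2d/3}$ for all $t$. Consequently $t_\Delta\asymp\Delta^{-2d/3}$.*

**Theorem 4.2.** *Consider the ZZS on $\mathbb R^d$, with $mI\preceq\nabla^2U\preceq LI$ for some $m>0$. Under Assumption 4.1 and for small $\Delta$,*
$$\Delta^{-2d/3}\log^{-C}(1/\Delta)\le t_\Delta\le\Delta^{-2d/3}\log^C(1/\Delta).$$

The exponent can be guessed as follows. While the velocities agree, shifting jump times inside windows moves $Y$ like a random walk with steps of size $\Delta$. At distance $\varepsilon$, the jump rates differ by about $\varepsilon$, so the agreement lasts a time $1/\varepsilon$. The walk covers the distance if $\Delta\varepsilon^{-1/2}\gtrsim\varepsilon$, which suggests setting
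$$\varepsilon=\Delta^{2/3}.$$
Arriving within $\varepsilon$ in all coordinates by chance takes a time $\varepsilon^{-d}$. The lower bound says that no strategy does better.

We prove Theorem 4.1 in this section, and Theorem 4.2 in Appendix C. We lift $Y$ continuously to $\mathbb R^d$ and write $\|y\|=\operatorname{dist}(y,\mathbb Z^d)$. Put
$$b(x,v)=\sum_wq(x;v,w)(w-v).$$
The rates of the permitted jumps are Lipschitz and bounded above and below. A window started from $(x,v)$ therefore contains a jump with probability between $c\Delta$ and $C\Delta$. Also, for $w\ne v$,
$$\mathbb P(V_s=w)=s\,q(x;v,w)+O(s^2),\qquad \mathbb EV_s=v+s\,b(x,v)+O(s^2). \tag{3}$$

There is $t_0$ such that the transition kernel satisfies
$$P_t(z,\cdot)\ge c\,(\text{Lebesgue}\otimes\text{counting})\quad\text{for all }z\text{ and }t\ge t_0. \tag{4}$$
To see this, restrict to paths whose velocities follow a fixed sequence that visits all of $\mathcal V$ and ends at a prescribed value. Their holding times have a density bounded below on a simplex. The displacement maps this simplex linearly onto $t_0\operatorname{conv}(\mathcal V)$, whose interior contains $[-1,1]^d$ for large $t_0$. The Markov property extends the bound to $t\ge t_0$.

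### 4.1 Coupling by rotating jump times

Fix a small $\eta>0$. An *$i$-window* is a window in which $Z$ jumps exactly once, from some $v$ to $v-2e_i$. All three samplers have such jumps.

1. Run the copies independently until a grid time at which $W=0$ and $\|Y\|\le\eta\varepsilon$. Choose the lift with $|Y|\le\eta\varepsilon$.
2. In each later window, propose for $Z'$ the velocity path of $Z$, with one exception. In an $i$-window that starts with $Y^i\ne0$, replace the jump time $s\in[0,\Delta)$ by $s+a\bmod\Delta$. Here $a\in[\Delta/4,3\Delta/4)$ is determined by $Y^i-2a\in\Delta\mathbb Z$.
3. Draw the path of $Z'$ from a maximal coupling of its true law with the law of the proposal. Return to step 1 if the two paths differ, or if the copies have not met after a time $\sqrt\eta/\varepsilon$.

*Proof of Theorem 4.1(a).* By (4), step 1 has mean duration at most $C(\eta\varepsilon)^{-d}$.

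Next consider the evolution of $Y$ if all proposals were accepted, which is a function of $Z$ alone. An $i$-window changes a non-zero $Y^i$ by $-2a$ or $2\Delta-2a$, and nothing else changes $Y^i$. After the first $i$-window, $Y^i$ lies in $\Delta\mathbb Z$. It then takes steps $\pm\Delta$, with conditional probabilities $\frac12+O(\Delta)$, until it is absorbed at $0$.

Let $n=\lceil\eta/\varepsilon\rceil$. Since $n\Delta\to0$, the first $n$ steps of $Y^i/\Delta$ can be made to agree with a simple random walk with probability $1-o(1)$. This walk starts within $\eta\varepsilon^{-1/2}+2$ of zero. It fails to hit zero in $n$ steps with probability at most $C\sqrt\eta+o(1)$. It moves farther than $\varepsilon/\Delta=\varepsilon^{-1/2}$ with probability at most $\eta+o(1)$.

By (4), the time needed to see $n+1$ $i$-windows has mean at most $Cn$. It exceeds $\sqrt\eta/\varepsilon$ with probability at most $C\sqrt\eta$. So, outside an event of probability $C\sqrt\eta+o(1)$, $Y$ reaches $0$ by time $\sqrt\eta/\varepsilon$ and stays within $C\varepsilon$ of it.

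It remains to bound the rejections. The proposal map preserves Lebesgue measure on the jump times. For a path with $j$ jumps, its log-density for $Z$ and the log-density of its image for $Z'$ differ by at most $C(j+\Delta)(|Y|+\Delta)$. Since $\mathbb Ej\le C\Delta$, a proposal is rejected with probability at most $C\Delta(|Y|+\Delta)$. While $|Y|\le C\varepsilon$, these probabilities sum to at most $C\sqrt\eta$.

For small fixed $\eta$, each cycle thus succeeds with probability at least $1/2$. Hence $\mathbb E\kappa\le C\varepsilon^{-d}$, uniformly in the initial states. Restarting the construction every $2C\varepsilon^{-d}$ units of time gives the exponential tail. ∎

### 4.2 No coupling does better

Here a subscript $k$ refers to time $k\Delta$. The next three lemmas hold under Assumption 4.1, for small $\Delta$, uniformly over window couplings and initial states. They are proved in Appendix B.

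**Lemma 4.1.** *There is $t_1$ such that, if $W_0=0$, then*
$$\mathbb P(W_k\ne0\text{ for some }k\Delta\le t_1)\ge c\|Y_0\|-C\Delta.$$

**Lemma 4.2.** *Let $W_0=0$, and let $T$ be the first $k$ with $W_k\ne0$ or $\|Y_k\|\le\varepsilon$. Then $\mathbb E|Y_T-Y_0|^p\le C_p\varepsilon^p$ for every integer $p\geq2$.*

A *flat* is a linear subspace spanned by a subset of $\mathcal V-\mathcal V$. There are finitely many flats. They are rational, and they include $\{0\}$ and $\mathbb R^d$.

**Lemma 4.3.** *There is $t_2$ such that, if $W_0\ne0$ and $S\ne\mathbb R^d$ is a flat, then*
$$\mathbb P(W_k\notin S\text{ for some }k\Delta\le t_2)\ge c.$$

The proof below charges a factor $\varepsilon$ for each dimension lost as $Y$ approaches smaller and smaller flats.

*Proof of Theorem 4.1(b).* **Cutting the path.** Say that the pair is *close* at $k$ if $W_k=0$ and $\|Y_k\|\le\varepsilon$. Define stopping indices $0=\sigma_0<\sigma_1<\cdots$ as follows, writing $u_n=W_{\sigma_n}$ and $y_n=Y_{\sigma_n}$.

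* If $u_n\ne0$, then $\sigma_{n+1}$ is the end of the next window in which either copy jumps.
* If $u_n=0$, then $\sigma_{n+1}$ is the next $k$ at which $W_k\ne0$ or the pair is close.

Stop at the first index $N$ such that the pair is close at $\sigma_N$ or $\sigma_N\Delta\ge t$. Every step contains a jump, so $\mathbb E(N+1)\le C(1+t)$. If $\kappa\le t$, the pair is close at $\sigma_N$.

Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on $\mathcal F_{\sigma_n\Delta}$, and let $\tau_n=(\sigma_{n+1}-\sigma_n)\Delta$. For $n<N$,
$$y_{n+1}=y_n+\tau_nu_n+\varepsilon\zeta_n,\qquad \mathbb E_n|\zeta_n|^p\le C_p. \tag{5}$$
If $u_n=0$, this is Lemma 4.2. If $u_n\ne0$, only the last window contributes to $\zeta_n$, and we have
$$|\zeta_n|\le C,\qquad \mathbb P_n(\tau_n=j\Delta)\le C\Delta e^{-cj\Delta}. \tag{6}$$
Set $\zeta_n=0$ for $n\ge N$.

For a flat $S$, let $\rho_S(y)=\operatorname{dist}(y,S+\mathbb Z^d)$ and
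$$F_S(y)=\varepsilon^{\dim S}\big(1+\rho_S(y)/\varepsilon\big)^{-2(d-\dim S)},\qquad M_S=\mathbb E\sum_{n\le N}F_S(y_n)\mathbf 1\{u_n\in S\}.$$
Then
$$\mathbb P(\kappa\le t)\le4^dM_{\{0\}},\qquad M_{\mathbb R^d}\le C(1+t)\varepsilon^d.$$
Since $y_0$ has a bounded density on the torus, we also have $\mathbb EF_S(y_0)\le C\varepsilon^d$ for every $S$. By downward induction on the dimension, it suffices to prove that, for $S\ne\mathbb R^d$,
$$M_S\le C\,\mathbb EF_S(y_0)+C\sum_{S'\supsetneq S}M_{S'}. \tag{7}$$

**Staying in a flat.** Split $\{n\le N:u_n\in S\}$ into maximal runs of consecutive indices. Let a run start at $n$ and have length $\ell$. We claim that $\mathbb P_n(\ell>j)\le Ce^{-cj}$.

Of any two consecutive indices before $N$, at least one has $u\ne0$. From such an index, Lemma 4.3 makes $W$ leave $S$ within time $t_2$ with probability at least $c$. The number of jumps in that time exceeds a large constant with probability at most $c/2$. So the run ends within a bounded number of steps with probability at least $c/2$, and iterating proves the claim.

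Adding a vector of $S$ does not change $\rho_S$. By (5), for $j<\ell$,
$$F_S(y_{n+j})\le F_S(y_n)\big(1+|\zeta_n|+\dots+|\zeta_{n+j-1}|\big)^{2d}.$$
The Cauchy–Schwarz inequality then gives
$$\mathbb E_n\sum_{j<\ell}F_S(y_{n+j})\le CF_S(y_n)\sum_{j\ge0}e^{-cj/2}(1+j)^{2d}\le CF_S(y_n). \tag{8}$$

**Entering a flat.** Let $n<N$ with $u_n\notin S$, and let $S'=S+\mathbb Ru_n$. For every $\tau$ we have $\rho_S(y_n+\tau u_n)\ge\rho_{S'}(y_n)$. By (6),
$$\mathbb E_nF_S(y_{n+1})\le\frac C\varepsilon F_{S'}(y_n)\sum_{j\ge1}\Delta e^{-cj\Delta}\big(1+\rho_S(y_n+j\Delta u_n)/\varepsilon\big)^{-2}.$$
The projection of $\mathbb Z^d$ on $S^\perp$ is a lattice, and the projection of $u_n$ is non-zero. In each unit interval of $j\Delta$, only boundedly many lattice points can be the nearest one. Apart from the exponential factor, each contributes at most $C(\varepsilon+\Delta)$ to the sum. Hence
$$\mathbb E_nF_S(y_{n+1})\le CF_{S'}(y_n). \tag{9}$$

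A run starts either at $0$ or just after an index $n<N$ with $u_n\notin S$. In the second case $u_n\in S'$, so the term $F_{S'}(y_n)$ appears in $M_{S'}$. Summing (8) and (9) gives (7). ∎

### 4.3 Product targets

**Corollary 4.1.** *Let $U(x)=\sum_iU_i(x_i)$ on $\mathbb T^d$, where $U_1$ has no non-zero period in $\mathbb T$. Then the ZZS has $t_\Delta\asymp\Delta^{-2/3}$. For the standard Gaussian on $\mathbb R^d$, the same holds up to logarithmic factors.*

*Proof.* For the upper bound, couple the coordinates separately. For the lower bound, the first coordinates form a one-dimensional window coupling. When $d=1$, Lemma 4.3 is trivial, and the other two lemmas use only the absence of periods. The Gaussian case follows in the same way from Appendix C. ∎

## 5 Discussion

We have shown that look-ahead is necessary for coupling PDMP samplers, and we have determined its cost as the window shrinks. Some questions remain.

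**The window and the lag.** The lower bounds concern only the window. They are a reason to tune it separately from the lag and from the grid on which the path is recorded. Our results are for fixed $d$ and $\Delta\to0$, and they do not say how $\Delta$ should grow with $d$.

**Rare refreshments.** Bound (1) holds for every $\lambda$, but we match it only when $\lambda\ge4\sqrt{Ld}$. We do not know whether the exponent changes for small $\lambda$. For a BS that bounces, we have proved only Theorem 2.1.

**Symmetric and unbounded targets.** Assumption 4.1 fails for the CS when $d\ge2$ and the target is symmetric under a coordinate reflection. We have not determined the optimal order in that case. We have also not treated the CS on $\mathbb R^d$, nor removed the logarithms in Theorem 4.2.

## A Analysis of the BPS coupling

We prove (2), studying steps 1 and 2 of Section 3.2 first.

**One refreshment interval.** Consider an interval of length $\tau\sim\mathrm{Exp}(\lambda)$ that starts with $Y=y$ and $W=-\gamma y$. The reflections at $X$ and $X'$ differ in norm by at most $2L|Y|/|\nabla U(X)|$.

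Define a piecewise linear function $a$ from the path of $Z$ alone. Set $a(0)=1$ and $\dot a(0)=\gamma$, and increase $\dot a$ by $2L|V|a/|\nabla U(X)|$ at each bounce. Until failure, $|Y|\le a|y|$ and $|W|\le\dot a|y|$. At the end of the interval $|Y|\le\varrho|y|$, where $\varrho=|1-\gamma\tau|$ if there was no bounce, and $\varrho=a(\tau)$ otherwise.

The bounce rate is at most $|V||\nabla U(X)|$. So $\dot a$ grows at mean rate at most $\omega^2a$, where $\omega^2=2L|V|^2$ is constant on the interval. Given the initial state, Gronwall's inequality yields
$$\mathbb Ea(s)\le(1+\gamma s)\cosh(\omega s),\qquad \mathbb E\dot a(s)\le\gamma+\omega^2s\,\mathbb Ea(s). \tag{10}$$
Moreover,
$$\varrho\le\big(|1-\gamma\tau|+2\cdot\mathbf 1\{\text{bounce}\}\big)\,\frac{a(\tau)}{1+\gamma\tau}.$$
Let the interval start from $X\sim\pi$. Then a bounce occurs with probability at most $\beta/\lambda$, and $\mathbb E|1-\gamma\tau|=\frac12+e^{-2}$. By Jensen's inequality and $\log\cosh s\le s^2/2$,
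$$\mathbb E\log\varrho\le\log\Big(\frac12+e^{-2}+\frac{2\beta}\lambda\Big)+\frac{2Ld}{\lambda^2}\le\log0.835+\frac18<0 .$$

**Avoiding failure.** The positions of $Z$ at refreshments form a $\pi$-invariant chain whose kernel dominates an everywhere positive density. Started from $\pi$, the successive intervals are therefore stationary and ergodic. Hence $\Pi_n=\varrho_0\cdots\varrho_{n-1}$ decays exponentially, almost surely.

A refreshment fails with probability at most $\gamma|Y|$. Solitary bounces occur at rate at most $|W||\nabla U(X)|+L(|V|+|W|)|Y|$. If $|Y|\le r_0\le1$ initially, the total hazard of failure is thus at most $r_0H$, where
$$H=\sum_n(\Pi_n+\Pi_n^2)H_n,\qquad H_n=\gamma+\tau\big[\dot a\sup|\nabla U(X)|+L(|V|+\dot a)a\big].$$
Here $a$ and $\dot a$ are evaluated at the end of the $n$th interval, and the supremum is over that interval. The sequence $(H_n)$ is stationary, and $\mathbb E\log^+H_0<\infty$ by (10). So $H<\infty$ almost surely. In the same way, $|Y|+|W|$ decays exponentially in time if no failure occurs.

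Fix $\eta>0$. Choose $r_0$ so small that $A=\{x:\mathbb P_x(r_0H>\eta)\le\eta\}$ has positive measure, where $\mathbb P_x$ starts from a refreshment at $x$. Remove from $A$ the null set of starting points for which the preceding almost sure statements fail.

In step 1, the pair of positions at refreshments is a $\pi\otimes\pi$-invariant chain. It is ergodic for the same reason as above, so step 1 ends almost surely. Step 2 then fails with probability at most $2\eta$. Neither step depends on $\Delta$.

**The final window.** Let the window of step 3 start at time $T_\Delta$. Then $\Delta T_\Delta$ converges in law to $\mathrm{Exp}(\lambda^2/2)$, and $(s_2-s_1)/\Delta$ converges in law to a positive variable. Each copy is stationary given the clock, so this window contains a bounce with probability at most $2\beta\Delta$. Since $T_\Delta\ge\Delta^{-1/2}$, we have $|Y_{s_1}|=o(\Delta)$ in the absence of failures and of such a bounce. The Gaussian coupling at $s_1$ is unsuccessful with probability at most $|Y_{s_1}|/(s_2-s_1)$. Therefore
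$$\liminf_{\Delta\to0}p_\Delta(t/\Delta)\ge1-e^{-\lambda^2t/2}-2\eta,$$
and $\eta$ is arbitrary. ∎

## B Proofs of the lemmas of Section 4

*Proof of Lemma 4.1.* Assumption 4.1 implies that $U$ has no non-zero period $y$, since otherwise $Z'=(X-y,V)$ would violate it. It follows that
$$\int|\nabla U(x)-\nabla U(x-y)|\,dx\ge c\|y\|. \tag{11}$$
Indeed, the integral vanishes only at periods. As $y\to0$ in a direction $e$, its ratio to $|y|$ tends to $\int|\nabla^2U\,e|$. This limit vanishes only if all multiples of $e$ are periods. Compactness gives (11).

For $z=(x,v)$, put $D(z,y)=\max_w|q(x;v,w)-q(x-y;v,w)|$. All three samplers satisfy
$$\sum_w\big(q(x;v,w)-q(x;w,v)\big)=\langle v,\nabla U(x)\rangle .$$
So (11) gives $\int D(z,y)\,dz\ge c\|y\|$.

Let $t_1=t_0+1$ and $n=\lfloor t_1/\Delta\rfloor$. Let $T$ be the first $k$ with $W_k\ne0$, and let $p=\mathbb P(T\le n)$. On $\{T>k\}$, (3) gives
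$$h_k:=\mathbb P(W_{k+1}\ne0\mid\mathcal F_{k\Delta})\ge\Delta D(Z_k,Y_k)-C\Delta^2.$$
On the same event, $|Y_k-Y_0|$ is at most $C\Delta$ times the number of jumps so far. Since $D$ is bounded and Lipschitz,
$$p=\mathbb E\sum_{k<n}\mathbf 1\{T>k\}h_k\ge\Delta\sum_{k<n}\mathbb ED(Z_k,Y_0)-Cp-C\Delta .$$
By (4), the first term on the right is at least $c\|Y_0\|$. ∎

*Proof of Lemma 4.2.* Apply Lemma 4.1 on successive blocks of length $t_1$. Since $\Delta=o(\varepsilon)$, this shows that every moment of $\varepsilon T\Delta$ is bounded.

On $\{k<T\}$, (3) gives
$$\begin{aligned}
\mathbb E[Y_{k+1}-Y_k\mid\mathcal F_{k\Delta}]&=\tfrac12\Delta^2\big(b(Z_k)-b(Z'_k)\big)+O(\Delta^3)\\
&=\tfrac12\Delta\,\mathbb E[W_{k+1}\mid\mathcal F_{k\Delta}]+O(\Delta^3).
\end{aligned}$$
With $h_k$ as above, the total drift up to $T$ is therefore at most $C\Delta\sum_{k<T}h_k+C\Delta^3T$. Every tail $\sum_{j\le k<T}h_k$ has conditional expectation at most $1$ given $\mathcal F_{j\Delta}$. Expanding the power and conditioning successively gives $\mathbb E(\sum_{k<T}h_k)^p\le p!$. So the drift has $L^p$ norm $O(\Delta+\Delta^2/\varepsilon)=o(\varepsilon)$.

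The martingale part $M$ has increments bounded by $C\Delta$. Their conditional variances are at most $C\Delta^3$, because $Y$ moves only in windows with a jump. The Burkholder–Rosenthal inequality (Burkholder, 1973),
$$\mathbb E|M_T|^p\le C_p\Big(\mathbb E\langle M\rangle_T^{p/2}+\mathbb E\max_{k<T}|M_{k+1}-M_k|^p\Big),$$
gives $\mathbb E|M_T|^p\le C_p(\Delta^2/\varepsilon)^{p/2}=C_p\varepsilon^p$. ∎

*Proof of Lemma 4.3.* Suppose the statement fails for $S$, and pick $\xi\in\mathbb Z^d\setminus\{0\}$ orthogonal to $S$. For each $n$ there is then a $\Delta_n$-window coupling, with $\Delta_n\le1/n$ and $W_0\ne0$, such that $\langle\xi,W\rangle$ vanishes at all grid times up to $n$ with probability at least $1-1/n$.

Along a subsequence the initial states converge. The limits are distinct, because their velocities differ. The marginal path laws converge in Skorokhod space, so the joint laws converge along a further subsequence. The marginals have no fixed jump times. Hence the finite-dimensional distributions converge, and the limit satisfies $\langle\xi,W_t\rangle=0$ for all $t$.

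Let $s<t$, and let $s_n$ be the first grid time after $s$. Let $f$ be bounded and continuous, and let $\Phi$ be a bounded continuous function of the pair at finitely many times up to $s$. Under the $n$th coupling,
$$\mathbb E\big[\Phi\,\big(f(Z_t)-P_{t-s_n}f(Z_{s_n})\big)\big]=0 .$$
The map $(u,z)\mapsto P_uf(z)$ is continuous, so the identity passes to the limit with $s$ in place of $s_n$. The same holds for $Z'$. The limit is thus co-adapted in its natural filtration, contradicting Assumption 4.1. ∎

## C The Zig-Zag sampler on $\mathbb R^d$

We prove Theorem 4.2 by localisation. The lattice $\mathbb Z^d$ is dropped from the definitions of $\|\cdot\|$ and $\rho_S$. Let $B$ be the ball of radius $\log(1/\Delta)$, and let $K$ denote quantities bounded by a power of $\log(1/\Delta)$.

We use the Lyapunov function of Bierkens et al. (2019b), in the form
$$\Psi(x,v)=e^{U(x)/2}\prod_i\Big(1+\frac{|\partial_iU(x)|}{4\lambda}\Big)^{\operatorname{sign}(v_i\partial_iU(x))/2}.$$
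Flipping $v_i$ divides $\Psi$ by $1+|\partial_iU|/(4\lambda)$ if $v_i\partial_iU>0$, and multiplies it by this factor otherwise. The generator $\mathcal L$ therefore satisfies $\mathcal L\Psi\le(C-|\nabla U|_1/4)\Psi$, and so $P_t\Psi\le e^{-t}\Psi+C$. Also $c|x|^2-C\le\log\Psi\le C(1+|x|^2)$. Since the speed is bounded, three facts follow.

(i) Started from $\pi$ or from the unit ball, the position leaves $B$ before time $\Delta^{-d}$ with probability $O(\Delta^d)$.

(ii) There are a fixed ball $B_0$ and a time $t_0\le K$ with the following property. For starts in $B$ and $t\ge t_0$, we have $\mathbb P(X_t\in B_0)\ge7/8$, and (4) holds on the unit ball.

(iii) For starts in $B$, the rates stay below $K$ during a time $K$. In particular, (3) holds with constants $K$.

**Lemmas 4.1 and 4.2.** Strong convexity gives (11), with the integral taken over the unit ball. For starts in $B$, the proof of Lemma 4.1 then gives probability at least $|Y_0|/K-K\Delta$ within time $K$. For starts in $B_0$, it gives the original statement. Lemma 4.2 follows with $K$ in place of $C_p$, if $T$ is also stopped when a position leaves $B$.

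**Lemma 4.3.** Its proof applies to starts in any fixed compact set. Now start in $B$ with $W_0\ne0$. Let $n=\lceil t_0/\Delta\rceil$, and let $J$ count the jumps up to time $n\Delta$, so that $\mathbb EJ\le K$.

Let $\theta\ge\Delta$, and suppose that $W_n=0$ and $|Y_n|\le\theta$. Consider the last $k<n$ with $W_k\neq0$. The window starting at $k$ contains a jump, and $|Y_k|\le\theta+C\Delta J$. Between jumps $Y$ moves linearly. So at most $C(J+1)\theta/\Delta$ indices $k<n$ have $W_k\ne0$ and $|Y_k|\le2\theta$. Each is followed by a jump with conditional probability at most $K\Delta$. Hence
$$\mathbb P(W_n=0,\ |Y_n|\le\theta)\le K\theta+\mathbb P(C\Delta J>\theta)\le K\theta+K\Delta/\theta .$$
This is at most $1/4$ for $\theta=1/(8K)$ and small $\Delta$.

By (ii), with probability at least $1/2$ both positions are then in $B_0$ at index $n$, and either $W_n\ne0$ or $|Y_n|>\theta$. In the second case, Lemma 4.1 makes $W$ non-zero within a bounded time with probability at least $c\theta$. The compact case of Lemma 4.3 now applies. So the lemma holds for starts in $B$, with time $K$ and probability $1/K$.

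**The lower bound.** In Section 4.2, also stop at the first grid time at which a position is outside $B$, and omit that final index from the sums $M_S$. Estimates (5)–(9) hold with $K$ in place of $C$, the runs now having tails $Ke^{-j/K}$. The projections of $y_0$ have bounded densities, by log-concavity. Together with (i), this gives $p_\Delta(t)\le K(1+t)\varepsilon^d$ for $t\le\Delta^{-d}$.

**The upper bound.** In Section 4.1, end step 1 only when both positions are in the unit ball. While the positions are in $B$, (ii) shows that this happens with probability at least $c(\eta\varepsilon)^d$ in each block of length $K$. By (i)–(iii), the later steps fail with probability at most $K\sqrt\eta+o(1)$. Choose $\eta$ to be a sufficiently high negative power of $\log(1/\Delta)$. Using (i) once more, the copies meet by time $K\varepsilon^{-d}$ with probability tending to one. ∎

## D Verifying Assumption 4.1

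Suppose a co-adapted coupling violates the assumption for some $\xi$. The process $W_t-\int_0^t(b(Z_s)-b(Z'_s))\,ds$ is a martingale. Its component along $\xi$ is continuous and of finite variation, hence constant. With Theorem 2.1, this gives, almost surely and for all $t$,
$$Z_t\ne Z'_t,\qquad\langle\xi,b(Z_t)\rangle=\langle\xi,b(Z'_t)\rangle. \tag{12}$$
By the argument for (4), $Z$ visits any non-empty open set with positive probability.

### D.1 Generic potentials

There are countably many $\xi$, so we may fix one. Write $\langle\xi,b(x,v)\rangle=f(\nabla U(x),v)$, where
$$f(g,v)=-2\sum_i\xi_iv_i\big(\lambda+(v_ig_i)_+\big)$$
for the ZZS, and
$$f(g,v)=-\big(\lambda+\langle v,g\rangle_+\big)\Big\langle\xi,\ v+\frac{g}{|g|_1+|\mathcal V|\lambda}\Big\rangle$$
for the CS and I/O-CS.

Call $(g,v)$ *regular* if $v\ne0$, all $g_i\neq0$, and $\nabla_gf(g,v)\ne0$. On each open orthant $f(\cdot,v)$ is rational. It is non-constant for some $v\ne0$: take $v=\operatorname{sign}g$ for the ZZS, and $\langle v,g\rangle<0$ otherwise. So for an open dense set of $U$, the states with $(\nabla U(x),v)$ regular form a non-empty open set.

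For such $U$, (12) gives a regular state $(x,v)$ and a different state $(x',v')$ such that, for all small $t\ge0$,
$$f(\nabla U(x+tv),v)=f(\nabla U(x'+tv'),v'). \tag{13}$$
Since $v\neq0$ and the states differ, we can choose small rational times $t_1,\dots,t_{2d+1}$ such that the points $x+t_jv$ differ from each other and from all the points $x'+t_lv'$. From a fixed countable family, choose closed balls $G\ni x$, $G'\ni x'$ and $\Gamma$, and an index $i$, such that:

* the sets $G+t_jv$ are disjoint from each other and from all the sets $G'+t_lv'$;
* $\Gamma$ contains every $\nabla U(x+t_jv)$ and lies in an open orthant, and $\partial_{g_i}f(\cdot,v)\ne0$ on $\Gamma$.

There are countably many choices of these data. For each choice, let $\mathcal E$ be the set of $U$ for which some $(x,x')\in G\times G'$ satisfies $\nabla U(x+t_jv)\in\Gamma$ and (13) at every $t_j$. This set is closed, by compactness. It remains to show that it has empty interior.

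Take smooth functions $\phi_j$ with $\nabla\phi_j=e_i$ on $G+t_jv$ and $\nabla\phi_j=0$ on the other translates above. Fix $U$, and consider the $\theta\in\mathbb R^{2d+1}$ with $U+\sum_j\theta_j\phi_j\in\mathcal E$. Let $\theta,\tilde\theta$ be two such vectors, with witnesses $(x,x')$ and $(\tilde x,\tilde x')$. The right side of (13) does not depend on $\theta$, so the mean value theorem on $\Gamma$ gives
$$|\theta-\tilde\theta|\le C\big(|x-\tilde x|+|x'-\tilde x'|\big).$$
These $\theta$ thus form a Lipschitz image of a subset of $\mathbb R^{2d}$, which is null in $\mathbb R^{2d+1}$. So $\mathcal E$ has empty interior, proving Proposition 4.1(a). ∎

### D.2 Gaussian potentials

Let $J$ be the support of $\xi$. Call $(x,v)$ *active* if $v_i(Qx)_i>0$ for some $i\in J$. Along the flow, the right derivative of $\langle\xi,b\rangle$ is $-2\langle\xi_I,Qv\rangle$. Here $\xi_I$ is $\xi$ restricted to some $I\subset J$, and $I$ is non-empty at active states.

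By (12), $\langle\xi_I,QV_t\rangle=\langle\xi_{I'},QV'_t\rangle$. Rational independence turns this into an identity of polynomials in $\theta\in\mathbb R^d$:
$$\langle\xi_I,\theta\rangle\langle V_t,\theta\rangle=\langle\xi_{I'},\theta\rangle\langle V'_t,\theta\rangle .$$
The coefficients of the $\theta_i^2$ show that $I=I'$. Cancelling the common factor gives $W_t=0$ whenever $Z_t$ is active.

Choose $s\in\{\pm1\}^d$ with $s_i=\operatorname{sign}\xi_i$ on $J$. Let $O=\{x:s_i(Qx)_i>0\text{ for all }i\}$, and fix $j\in J$. Suppose that $Z$ flips coordinate $j$ at a time $t$ with $X_t\in O$. We claim that $W_{t-}=0$.

This is clear if $Z_{t-}$ is active. Otherwise $V_{t-}=-s$ on $J$, and $\langle\xi,W_{t-}\rangle=0$ forces $V'_{t-}=-s$ on $J$ as well. The flip makes $Z_t$ active, so $V'_t=V_t$. Hence $Z'$ also flipped coordinate $j$, and the claim follows.

These flips have rate at least $\lambda$, so the predictable set $\{t:X_t\in O,\ W_{t-}\ne0\}$ is Lebesgue-null. As $W$ is piecewise constant, it vanishes whenever $X\in O$. Then $\int\mathbf 1_O(X)\,dW=0$, and its compensator vanishes too. So $b(Z_t)=b(Z'_t)$ whenever $X_t\in O$.

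With positive probability there is a time with $X_t\in O$ and $V_t=s$. At that time $V'_t=s$, and equality of the drifts gives $QX_t=QX'_t$. Thus $Z_t=Z'_t$, contradicting (12). This proves Proposition 4.1(b). ∎
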